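# The Exact Detection Boundary for Low-Cut Anomalies in Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the detection, in Gaussian noise, of an elevated set of vertices whose cut size is at most $\rho$. Sharpnack, Krishnamurthy and Singh showed that the Lovász extended scan statistic (LESS) is optimal up to logarithmic factors on several graph models. We determine how far this can be improved, down to the leading constant. For every weighted undirected graph we prove a lower bound that combines the Ingster–Donoho–Jin curve with the number of disjoint sets of small cut size. A polynomial-time test matches it up to an explicit additive error. In the sparse regime this error is negligible, so the bound is the exact detection boundary. We evaluate the boundary on edge transitive graphs, nearest neighbor graphs and $\epsilon$-graphs. On $\epsilon$-graphs, the hardest anomalies can move from the corners of the domain to its sides and then to its interior as $\rho$ grows. Finally, we show that no better estimate of the null expectation of LESS, or of the likelihood ratio scan that it relaxes, brings these tests to the boundary.

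## 1 Introduction

Outbreaks, contamination and intrusions tend to affect parts of a network that are weakly attached to the rest. Sharpnack, Krishnamurthy and Singh [1] model such an event as a set of vertices with small cut size. They give a tractable detector and bound the signal strength that it needs in terms of effective resistances. Their upper and lower bounds depend on different graph parameters and are close only on special graphs. Even on the torus, they do not locate the point at which detection becomes possible.

One way to hide an anomaly is to fix many disjoint sets, each of cut size at most $\rho/k$, and to activate $k$ of them at random. A general graph offers other strategies. Pieces can be merged to save boundary, they can have very different sizes, and the candidates can overlap in complicated ways. We prove that in the sparse regime none of these helps, even in the leading constant.

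### 1.1 Problem Setup

Let $G=(V,E)$ be an undirected graph with $p$ vertices and edge weights $W_e\ge 0$. Let $\mathrm{out}(C)$ be the total weight of the edges with exactly one end in $C$. For $\rho>0$ put $\mathcal C=\{C\neq\emptyset:\mathrm{out}(C)\le\rho\}$. We observe $y=x+\xi$ with $\xi\sim N(0,I_p)$, and test
$$H_0:\ x=0\qquad\text{against}\qquad H_1:\ x=\frac{\mu}{\sqrt{|C|}}\mathbf 1_C\ \text{ for some } C\in\mathcal C .$$
The risk of a possibly randomized test is $R(T)=\mathbb E_0T+\sup_{x\in H_1}\mathbb E_x(1-T)$.

Along a sequence of problems, we say that the *detection boundary* is $\mu^2=B$ if the following holds for every fixed $\delta>0$. The minimal risk tends to $1$ when $\mu^2\le(1-\delta)B$, and to $0$ when $\mu^2\ge(1+\delta)B$.

Throughout, $L=\lceil\log p\rceil$ and $\bar\Phi=1-\Phi$ is the standard normal tail. Statements about running time assume rational weights and rational $\rho$.

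### 1.2 Contributions

Section 3 defines a graph parameter $\Gamma$ and proves the lower bound. Section 4 constructs the test. Section 5 contains the main result, Theorem 5, which shows that the test succeeds just above $\sqrt\Gamma$ on every graph, together with examples showing that its error terms are needed. Section 6 computes the boundary for graph families considered in [1] and proves that LESS falls short of it. Proofs are collected in the Appendix.

## 2 Related Work

**Detection under a cut constraint.** Besides LESS, this problem has been approached with spanning tree wavelets [2] and spectral relaxations [3]. Fan and Guan [4] obtain resistance-based guarantees for general piecewise constant signals. None of these results identifies the minimax constant. Sharp constants are known for a single cluster of restricted shape in a lattice [5].

**Sparse normal means.** The boundary for $k$ elevated coordinates out of $n$ is due to Ingster [6]. Donoho and Jin [7] showed that higher criticism attains it. The closest work to ours is that of Kou and Walther [8], who find the boundary for many scattered intervals, rectangles or balls in a lattice. We borrow their device of splitting an approximating collection into a few families of disjoint sets. In their setting the shapes are part of the model. Here they have to be extracted from an arbitrary graph, and charged against the cut budget without losing a constant factor.

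**Edge connectivity.** Bounds on the number of small cuts are tight on the cycle [9, 10], but there they count many nearly identical clusters, so a union bound misses the constant. We use several tools from this area: strong components [12], tree packing [13, 14], splitting off [16, 17], and a form of the sampling lemma of Karger, Klein and Tarjan [18]. Splitting off was applied to cut counting by Fung and Harvey [11]. Depth-first orderings were used for graph denoising in [15].

## 3 A Lower Bound and Known Results

Let $r_{\mathcal C}$ be the maximum over $C\in\mathcal C$ of $\sum_e W_er_e$, where the sum is over the boundary edges of $C$ and $r_e$ is the effective resistance. The risk of LESS vanishes when $\mu^2\gg\max\{r_{\mathcal C}\log p,\log^2p\}$ [1]. No test has vanishing risk when $\mu^2\ll\min\{(\rho/d_{\max})\log(pd_{\max}^2/\rho^2),\sqrt p\}$, where $d_{\max}$ is the maximum degree [2].

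We replace both resistance and degree by a packing number:
$$N(\lambda)=\text{the largest number of disjoint nonempty sets } S\subseteq V \text{ with }\mathrm{out}(S)\le\lambda .$$
For $\ell,\kappa\ge0$ define
$$\tau(\ell,\kappa)=\begin{cases}0,&\ell\le2\kappa,\\ \ell-2\kappa,&2\kappa\le\ell\le4\kappa,\\ 2(\sqrt\ell-\sqrt\kappa)^2,&\ell\ge4\kappa.\end{cases}$$
Thus $\tau(\log n,\log k)$ is the critical squared mean of [6, 7]. With $k$ ranging over the positive integers, set
$$\Gamma=\max_k\ k\,\tau\big(\log N(\rho/k),\log k\big),\qquad h=\min\{k:N(\rho/k)\le k^2\}.$$
The terms with $k\ge h$ vanish, so
$$\Gamma+2\log p\le 2h\log p.\tag{1}$$

**Theorem 1.** *Let $p$ exceed an absolute constant. For every graph and every $\rho$, if*
$$0<\mu\le\sqrt\Gamma-9\sqrt{h\log L},$$
*then every test has risk at least $1-2/L$.*

The proof is a truncated second moment calculation of the kind introduced in [6]. The main work of this paper is to show that the bound cannot be raised.

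## 4 Method

The plan is to build a short list of families, each consisting of disjoint vertex sets, and to run a form of higher criticism on every family. A cluster will be approximated by members of these families. Each member has a *price*, and two properties are needed:

- The prices used by a cluster add up to at most $(1+o(1))\rho$.
- A member of price $\lambda$ lies in a family not much larger than $N(\lambda)$.

### 4.1 Ordering the Vertices

**Proposition 2.** *In polynomial time one can find an integer $m$ with $m\le h\le5m$ and a partition of $V$ into at most $2m^2$ parts. One can also draw a random ordering of $V$, in which every part is an interval, with the following property. For $C\in\mathcal C$, let $X$ count the consecutive pairs that lie in a common part and are separated by $C$. Then $\mathbb EX\le16m$.*

The constants lost here affect only the error term.

### 4.2 The Reduced Graph

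The next construction is repeated for every $s\in\{1,2,4,\dots\}$ with $s\le p$. Cut the ordering into consecutive *cells* of $s$ vertices, ignoring an incomplete last cell. In each cell $t$ choose a representative $v_t$, uniformly and independently. Put
$$\Lambda=\frac{\rho L}{m},\qquad \beta=\frac{\rho}{msL^2},\qquad \nu=\frac{mL^2}{\rho},\qquad f(S)=\mathrm{out}(S)+\beta|S| .$$
The price of cell $t$ is $\lambda_t=\min\{\Lambda,\min_{S\ni v_t}f(S)\}$. Let $n(\lambda)$ be the number of cells of price at most $\lambda$.

**Splitting off.** Lovász [16] proved the following for multigraphs in which all degrees are even. The edges at any vertex $u$ can be paired, and each pair $vu,uv'$ replaced by an edge $vv'$, without changing the edge connectivity between any two other vertices. This operation increases no cut. By scaling and taking limits it applies to weighted graphs, and it can be carried out in polynomial time [17].

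Add to $G$ a sink $o$, joined to every vertex by an edge of weight $\beta$. For each cell add a new node $t$, joined to $v_t$ by an edge of weight $\Lambda$. Then split off all the vertices of $V$. The result is a graph $G'$ on the cells and $o$, with weights $W'$ and cut function $\mathrm{out}'$.

Finally, form an unweighted graph $F$ on the cells by keeping each edge $e$ of $G'$ between two cells independently with probability $1-e^{-\nu W'_e}$.

**Proposition 3.** *Fix the ordering and a set $C\subseteq V$. Let $A=\{t:v_t\in C\}$.*

1. *If $P$ is a set of cells and $t\in P$, then $\mathrm{out}'(P)\ge\lambda_t$.*
2. $\mathrm{out}'(A)\le f(C)$.
3. *Let $Y$ be the $W'$-weight of the edges joining different components of the induced graph $F[A]$. Then $\mathbb EY\le\mathbb E|A|/\nu$.*
4. *With probability at least $1-2/p$, all degrees in $F$ are at most $3L^3$, and $n(\lambda)\le L^4N(\lambda)$ for all $\lambda<\Lambda$.*

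If $F$ has a degree above $3L^3$, we discard this value of $s$.

### 4.3 Higher Criticism over Shapes

A *segment* is a run of at most $L$ consecutive cells. Two segments are *adjacent* if they share a cell or are joined by an edge of $F$. For $q\le Q:=\lceil L/\log L\rceil$, a *shape of order $q$* is a set of $q$ segments that is connected under this adjacency.

The support of a shape $P$ is the union of its cells. Its price $\lambda_P$ is the least price of its cells, and its level is $\lceil\log_2n(\lambda_P)\rceil$. Let $Z_P$ be the sum of $y$ over the support, scaled to have variance one.

For each $s$ and $q$, color the shapes greedily so that shapes of the same color have disjoint supports. A *family* consists of all shapes with given $s$, order, color and level.

**Proposition 4.** *For large $p$ there are at most $L^{17q}$ families of order $q$. The family of a shape $P$ has at most $2n(\lambda_P)$ members. All families can be listed in polynomial time.*

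Let $\Pi$ be the orthogonal projection onto the vectors that are constant on each part from Proposition 2. Given $\alpha\in(0,1)$, the test $T_\alpha$ rejects if
$$\|\Pi y\|^2>\operatorname{rank}\Pi+4m/\sqrt\alpha,\tag{2}$$
or if there are a family $\mathcal B$, of order $q$ say, and a threshold $z\in\{1,\dots,L\}$ with
$$\#\{P\in\mathcal B:Z_P>z\}>|\mathcal B|\bar\Phi(z)+L^{10q}\sqrt{|\mathcal B|\bar\Phi(z)} .\tag{3}$$
The test does not need to know $\mu$, $|C|$, $N$ or $\Gamma$.

## 5 Theoretical Analysis

**Theorem 5.** *For each $\alpha\in(0,1)$ there are constants $K_\alpha$ and $p_\alpha$ with the following property. For every weighted undirected graph with $p\ge p_\alpha$ vertices and every $\rho>0$, the polynomial-time test $T_\alpha$ has risk at most $\alpha$ whenever*
$$\mu\ge\sqrt{\Gamma+2\log p}+K_\alpha\sqrt{h\log L}.$$

Combining Theorems 1 and 5, and letting $\alpha$ decrease slowly, gives the following.

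**Corollary 6.** *Consider any sequence of graphs and cut budgets with*
$$\frac{\Gamma}{h\log\log p+\log p}\to\infty.\tag{4}$$
*The detection boundary is $\mu^2=\Gamma$, and it is attained in polynomial time.*

We call (4) the sparse regime. By (1), the natural scale of $\Gamma$ is $h\log p$, and the theorems determine the critical $\mu^2$ to within $o(h\log p)$ whenever $h\to\infty$. The next result compares Theorem 5 with [1] and shows that both of its error terms are needed.

**Proposition 7.**

1. *On every connected graph, $h\le r_{\mathcal C}+2$. Hence $\mu^2=(2+o(1))(r_{\mathcal C}+2)\log p$ always suffices.*
2. *On the complete graph with $\rho=2(p-2)$ we have $\Gamma=2\log p$, while the boundary is $\mu^2=\Gamma+2\log p$.*
3. *There are pairs of graphs with the same $p$, the same $\rho$ and the same function $N$ on $[0,\rho]$ whose critical values of $\mu$ differ by at least a constant times $\sqrt{h\log\log p}$.*

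## 6 Specific Graph Models

All graphs in this section are simple and unweighted. Each boundary below is attained in polynomial time.

### 6.1 Edge Transitive Graphs

**Corollary 8.** *Let $G$ be connected and edge transitive or vertex transitive, with minimum degree $d$. Let $k=\lfloor\rho/d\rfloor$, and suppose that $k\to\infty$ and $\log(p/k^2)/\log\log p\to\infty$. The detection boundary is*
$$\mu^2=\begin{cases}2k\big(\sqrt{\log p}-\sqrt{\log k}\big)^2,&k\le p^{1/4},\\[2pt] k\log(p/k^2),&k\ge p^{1/4}.\end{cases}$$

This covers nearly all of the range $\rho/d\le\sqrt p$ in which [1] establishes near-optimality. The cycle, tori of every dimension, the hypercube and the complete graph share one boundary, although their classes $\mathcal C$ are very different.

The two statistics of [1] are the graph scan statistic and LESS:
$$\hat s=\max_{C\in\mathcal C}\frac{\mathbf 1_C^\top y}{\sqrt{|C|}},\qquad \hat l=\max\Big\{\frac{u^\top y}{\sqrt t}:\ t\in[p],\ u\in[0,1]^p,\ \mathbf 1^\top u\le t,\ \sum_{vw\in E}|u_v-u_w|\le\rho\Big\}.$$
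Their thresholds are obtained by bounding the null expectation and adding $\sqrt{2\log(1/\alpha)}$. Even the exact expectation would not be enough.

**Proposition 9.** *On a torus of fixed dimension at least two, let $\rho/d=p^\gamma$ with $0<\gamma<1/2$. Let $\hat T$ be $\hat s$ or $\hat l$, and reject when $\hat T>\mathbb E_0\hat T+\omega_p$, where $\omega_p\to\infty$ arbitrarily slowly. For fixed $\delta>0$, the risk tends to $1$ if $\mu^2\le(1-\delta)\,2(1-\gamma)k\log p$.*

The loss in $\mu^2$ is therefore at least $(1+\sqrt\gamma)/(1-\sqrt\gamma)$ for $\gamma\le1/4$, and at least $2(1-\gamma)/(1-2\gamma)$ for $\gamma\ge1/4$. This factor equals $3$ at $\gamma=1/4$ and diverges as $\gamma\to1/2$.

### 6.2 Random Geometric Graphs

Draw $p$ points uniformly from $[0,1]^D$, with $D$ fixed.

**Corollary 10.** *Let $\rho/d=p^\gamma$ with $0<\gamma<1/2$, where $d$ is specified below. On an event of probability tending to one, the following hold.*

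1. *For the symmetric $d$-nearest neighbor graph with $d=\lceil p^c\rceil$ and $0<c<1$, the boundary is $\mu^2=\tau(1,\gamma)\,(\rho/d)\log p$.*
2. *For the $\epsilon$-graph with $\epsilon=p^{-\eta}$ and $0<\eta<1/D$, let $d$ be $p$ times the volume of an $\epsilon$-ball. The boundary is*
$$\mu^2=\max_{0\le j\le D}2^j\,\tau(1-j\eta,\gamma)\ \cdot\ \frac\rho d\log p .$$

The $j$th term comes from anomalies near the faces of codimension $j$, where vertices are fewer but cheaper to cut off. For $D=2$ and $\eta=1/5$, the maximum is attained at the corners when $\gamma<0.2$, along the sides when $0.2<\gamma<0.3$, and in the interior when $\gamma>0.3$.

## 7 Conclusions

In the sparse regime, the detection boundary of an undirected graph is determined by its packing numbers, and reaching it costs only polynomial time. The polynomial has a large degree, and the test is meant to establish the boundary rather than to be used in practice. We have not determined the constant outside regime (4). We also do not treat directed graphs, which [1] allows.

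## References

[1] J. Sharpnack, A. Krishnamurthy, A. Singh. Near-optimal anomaly detection in graphs using Lovász extended scan statistic. NIPS, 2013. arXiv:1312.3291.

[2] J. Sharpnack, A. Krishnamurthy, A. Singh. Detecting activations over graphs using spanning tree wavelet bases. AISTATS, 2013.

[3] J. Sharpnack, A. Rinaldo, A. Singh. Detecting anomalous activity on networks with the graph Fourier scan statistic. arXiv:1311.7217.

[4] Z. Fan, L. Guan. Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs. Ann. Statist., 2018.

[5] E. Arias-Castro, E. Candès, A. Durand. Detection of an anomalous cluster in a network. Ann. Statist., 2011.

[6] Yu. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. Math. Methods Statist., 1997.

[7] D. Donoho, J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. Ann. Statist., 2004.

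[8] J. Kou, G. Walther. Large-scale inference with block structure. arXiv:1907.00085.

[9] D. Karger. Minimum cuts in near-linear time. J. ACM, 2000.

[10] Y. Cong, C. Xu. Sharp bounds on the number of small cuts. arXiv:2609.10255.

[11] W. S. Fung, N. Harvey. Graph sparsification by edge-connectivity and random spanning trees. arXiv:1005.0265.

[12] A. Benczúr, D. Karger. Approximating $s$-$t$ minimum cuts in $\tilde O(n^2)$ time. STOC, 1996.

[13] C. Nash-Williams. Edge-disjoint spanning trees of finite graphs. J. London Math. Soc., 1961.

[14] H. Gabow, K. Manu. Packing algorithms for arborescences (and spanning trees) in capacitated graphs. Math. Program., 1998.

[15] O. H. Madrid Padilla, J. Sharpnack, J. Scott, R. Tibshirani. The DFS fused lasso. JMLR, 2018.

[16] L. Lovász. On some connectivity properties of Eulerian graphs. Acta Math. Acad. Sci. Hungar., 1976.

[17] A. Frank. Augmenting graphs to meet edge-connectivity requirements. SIAM J. Discrete Math., 1992.

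[18] D. Karger, P. Klein, R. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. J. ACM, 1995.

[19] W. Mader. Minimale $n$-fach kantenzusammenhängende Graphen. Math. Ann., 1971.

[20] M. Watkins. Connectivity of transitive graphs. J. Combin. Theory, 1970.

[21] J.-C. Hütter, P. Rigollet. Optimal rates for total variation denoising. COLT, 2016.

## 8 Appendix

We assume throughout that $p$ is large, and we use $\bar\Phi(u)\le e^{-u^2/2}$ for $u\ge0$.

Write $\sigma=\sqrt\tau$. This function is nondecreasing in $\ell$, nonincreasing in $\kappa$, and at most $\sqrt{2\ell}$. It satisfies
$$|\sigma(\ell,\kappa)-\sigma(\ell',\kappa')|\le5\sqrt\omega\qquad\text{if }|\ell-\ell'|,\ |\kappa-\kappa'|\le\omega.\tag{5}$$
Indeed, $0\le\partial_\ell\tau\le2$, so changing $\ell$ costs at most $\sqrt{2\omega}$. As a function of $\kappa$, $\sigma$ has the two pieces $\sqrt{2\ell}-\sqrt{2\kappa}$ and $\sqrt{(\ell-2\kappa)_+}$, and each costs at most $\sqrt{2\omega}$.

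If $b=\sigma(\ell,\kappa)$ and $g=\min\{b,\sqrt{2\kappa}\}$, then checking the three cases gives
$$b^2-\tfrac12(b-g)^2=\tfrac12(b+g)^2-g^2=(\ell-2\kappa)_+ .\tag{6}$$

### 8.1 Proof of Theorem 1

Let $k$ attain $\Gamma$. Since $\Gamma>0$, we have $k<h$. Put $N=N(\rho/k)$, $\kappa=\log(kL^2)$ and $b=\sigma(\log N,\kappa)$. By (5) and $b\le\sqrt{2L}$,
$$b\sqrt{k/(1+1/L)}\ \ge\ \sqrt\Gamma-9\sqrt{h\log L}\ \ge\ \mu .$$
In particular $b>0$, so $N>k^2L^4$.

Take $N$ disjoint sets of cut size at most $\rho/k$. Their sizes fall into at most $3L^2$ ranges of ratio $1+1/L$. From the most populous range, form $k$ groups of $n_1\ge N/(6kL^2)$ sets each. Choose one set uniformly from each group. Let $I$ index the chosen sets and let $C$ be their union, which lies in $\mathcal C$.

Let $Z_i$ be the standardized sum of $y$ over the $i$th set. For $i\in I$ its mean $\theta_i^I$ lies in $[0,b]$. The likelihood ratio of the mixture is
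$$\mathcal L=\mathbb E_I\prod_{i\in I}\exp\big(\theta^I_iZ_i-(\theta_i^I)^2/2\big).$$
Let $z=b+\sqrt{2\kappa}$, and define $\tilde{\mathcal L}\le\mathcal L$ by inserting $\mathbf 1\{Z_i\le z\}$ in every factor. Then
$$1-\mathbb E_0\tilde{\mathcal L}\le k\bar\Phi(\sqrt{2\kappa})\le L^{-2}.$$

Expand $\mathbb E_0\tilde{\mathcal L}^2$ over independent copies $I,I'$. An index in only one of them contributes a factor at most one. A common index, with means $\theta$ and $\theta'$, contributes
$$e^{\theta\theta'}\Phi(z-\theta-\theta')\le\exp\big(\theta\theta'-\tfrac12(\theta+\theta'-z)_+^2\big).$$
The exponent has $\theta$-derivative $\min\{\theta',z-\theta\}\ge0$, and likewise for $\theta'$. It is therefore largest at $\theta=\theta'=b$, where it equals $\log N-2\kappa$ by (6). Since $|I\cap I'|$ is binomial with parameters $k$ and $1/n_1$,
$$\mathbb E_0\tilde{\mathcal L}^2\le\Big(1+\frac{N}{k^2L^4n_1}\Big)^k\le e^{6/L^2}.$$
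Hence $\mathbb E_0|\mathcal L-1|\le L^{-2}+(e^{6/L^2}-1+2L^{-2})^{1/2}\le4/L$. Every test has risk at least $1-\frac12\mathbb E_0|\mathcal L-1|$. ∎

### 8.2 Proofs for Section 4

**Proof of Proposition 2.** Given an integer $k$, start from the partition $\{V\}$. As long as the subgraph induced by some part has a cut of weight below $\rho/(4k)$, split that part along the cut. Let $m$ be the least $k$ for which this ends with at most $2k^2$ parts.

If there are $n$ parts at the end, their cut sizes sum to at most $2n\rho/(4k)$. At least half of them then have cut size at most $\rho/k$, so $n\le2N(\rho/k)$. Taking $k=h$ shows that $m\le h$. For $k=m$, every set of cut size at most $\rho/(5m)$ is a union of parts. Thus $N(\rho/(5m))\le2m^2$, and $h\le5m$.

Each part is $\rho/(4m)$-edge-connected. By the tree packing theorem [13], it has a random spanning tree containing each edge $e$ with probability at most $8mW_e/\rho$. This distribution is computable in polynomial time [14]. List each part in depth-first order along its tree and concatenate the lists. The search traverses each tree edge twice, so $X$ is at most twice the number of tree edges cut by $C$. This gives $\mathbb EX\le16m$. ∎

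**Proof of Proposition 3.** (1) Before splitting off, the minimum cut between $t$ and $o$ is $\lambda_t$. Splitting off preserves it.

(2) Before splitting off, the set $C\cup A$ has cut size $f(C)$. Splitting off does not increase it.

(3) Given $A$ and $G'$, let each edge inside $A$ appear at an independent exponential time of rate $W'_e$. The graph at time $\nu$ has the law of $F[A]$. Let $Y(u)$ be the weight between different components at time $u$. It is nonincreasing, and it is the rate at which components merge. There are at most $|A|$ mergers, so $\nu\,\mathbb EY(\nu)\le\mathbb E\int_0^\nu Y(u)\,du\le|A|$.

(4) A sum of independent indicators with mean $M$ exceeds $2M+2L$ with probability at most $e^{-2L}\le p^{-2}$. Each cell has weighted degree at most $\Lambda$ in $G'$, so its expected degree in $F$ is at most $\nu\Lambda=L^3$. This proves the degree bound.

Let $U_\lambda$ be the union of all sets with $f(S)\le\lambda$. Among the covers of $U_\lambda$ by such sets, take one of least total size. For undirected cuts,
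$$f(S\setminus S')+f(S'\setminus S)\le f(S)+f(S').$$
If two sets of the cover met, one of them could therefore be replaced by its difference with the other, which reduces the total size. So the cover is disjoint and has at most $N(\lambda)$ nonempty members. For $\lambda<\Lambda$, each has at most $\Lambda/\beta=sL^3$ vertices.

For such $\lambda$, the number $n(\lambda)$ counts the representatives in $U_\lambda$. It is a sum of independent indicators with mean at most $|U_\lambda|/s\le L^3N(\lambda)$. A union bound over the at most $p$ distinct nonempty sets $U_\lambda$ completes the proof. ∎

**Proof of Proposition 4.** A cell lies in at most $L^2$ segments. A segment is therefore equal or adjacent to at most $L(3L^3+1)L^2\le L^7$ segments. A shape of order $q$ can be traversed from any of its segments by a walk of $2(q-1)$ steps, so a segment lies in at most $L^{14(q-1)}$ such shapes.

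It follows that a shape of order $q$ meets at most $qL^7L^{14(q-1)}\le L^{14q}$ shapes of that order, itself included. This many colors suffice. There are at most $2L$ values of $s$ and $2L$ levels, which gives the bound $L^{17q}$. Since $L^Q\le e^LL$, the total number of shapes is polynomial in $p$.

At most $2^j$ cells satisfy $n(\lambda_t)\le2^j$, and every shape of level $j$ contains one of them. The members of a family are disjoint, so the family of a shape $P$ of level $j$ has at most $2^j\le2n(\lambda_P)$ members. ∎

### 8.3 Proof of Theorem 5

The first lemma is a finite-sample version of the power calculation in [7].

**Lemma 11.** *Let $Z_1,\dots,Z_n$, with $n\le p$, be independent normal variables with variance one and nonnegative means. Let $L\le w\le e^{20L}$. Suppose that $k\ge1$ of the means are at least $\sigma(\log n,\log k)+9\sqrt{\log w}$. Then for some $z\in\{1,\dots,L\}$, with probability at least $1-5/w$,*
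$$\#\{i:Z_i>z\}>n\bar\Phi(z)+w\sqrt{n\bar\Phi(z)} .$$

*Proof.* Take $b$ and $g$ as in (6), with $\ell=\log n$ and $\kappa=\log k$. Put $c=4\sqrt{\log w}$ and $z=\lceil b+g+c\rceil$, so that $z=O(\sqrt L)\le L$. Let $M=ke^{-g^2/2}\ge1$ and $v=n\bar\Phi(z)$. By (6), $v\le M^2w^{-8}$. Also $k\bar\Phi(z)\le Mw^{-8}$.

Each of the $k$ elevated variables exceeds $z$ with probability at least $\bar\Phi(g-c)$. We claim that at least $M/2$ of them do so, except with probability $4/w$.

- If $g\le c/2$, each fails with probability at most $w^{-2}$. The claim follows from Markov's inequality and $M\le k$.
- If $g>c/2$, then
$$\bar\Phi(g-c)\ge\bar\Phi(g-c/2)\ge\frac{e^{-(g-c/2+1)^2/2}}{\sqrt{2\pi}}\ge\frac{e^{-g^2/2+(c/2-1)^2/2}}{\sqrt{2\pi}}\ge we^{-g^2/2}.$$
The count has mean at least $wM$, and the claim follows from Chebyshev's inequality.

The count among the other variables stochastically dominates a binomial with parameters $n-k$ and $\bar\Phi(z)$. It is at least $v-k\bar\Phi(z)-w\sqrt v$, except with probability $w^{-2}$. The total then exceeds $v$ by at least $M(\frac12-w^{-8}-w^{-3})>Mw^{-3}\ge w\sqrt v$. ∎

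The second lemma converts price into signal energy. Write $\bar\Gamma=\Gamma+2\log p$.

**Lemma 12.** *For every $\lambda>0$, $\ \tau(\log N(\lambda),\log h)\le\bar\Gamma\lambda/\rho$.*

*Proof.* Call the left side $\tau_0$, and let $k=\lfloor\rho/\lambda\rfloor$. Always $\tau_0\le2\log p$, which settles the case $k=0$. If $k\ge h$, then $N(\lambda)\le h^2$ and $\tau_0=0$. If $1\le k<h$, monotonicity gives $k\tau_0\le\Gamma$, so $\tau_0\rho/\lambda\le(k+1)\tau_0\le\bar\Gamma$. ∎

**Type 1 error.** Condition on the randomness of the construction. Under $H_0$, $\|\Pi y\|^2$ has variance at most $4m^2$, so (2) has probability at most $\alpha/4$. Within a family the $Z_P$ are independent. By Chebyshev's inequality and Proposition 4, (3) occurs with probability at most $\sum_qL^{17q}\cdot L\cdot L^{-20q}\le2/L^2$.

**Type 2 error.** Fix $C\in\mathcal C$. Let $\mu_0=\sqrt{\bar\Gamma}+K_\alpha\sqrt{h\log L}$ and $a=\mu_0/\sqrt{|C|}$. By (1), $\mu_0^2\le3hL$ once $p\ge p_\alpha$. Below, $K$ denotes constants that depend on $\alpha$ but not on the choice of $K_\alpha$.

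*Step 1: whole parts.* Let $C_0$ be the union of the parts contained in $C$. Then $\|\Pi x\|^2\ge a^2|C_0|$. The statistic $\|\Pi y\|^2$ has mean $\operatorname{rank}\Pi+\|\Pi x\|^2$ and variance at most $4m^2+4\|\Pi x\|^2$. If $a^2|C_0|$ exceeds a large enough multiple of $h$, then (2) holds with probability at least $1-\alpha/2$, and we are done. So assume that $a^2|C_0|\le Kh$.

*Step 2: a good construction.* If $a^2>1$, take $s=1$. Otherwise take the power of two with $\frac12<a^2s\le1$, which satisfies $s\le|C|/\mu_0^2\le p$. In both cases $|C|/s\le2\mu_0^2\le30mL$.

Let $A$ and $Y$ be as in Proposition 3. Then
$$\mathbb E|A|\le30mL,\qquad\beta|C|\le30\rho/L,\qquad\mathbb EY\le30\rho/L.$$
The expected number of representatives in $C_0$ is at most $|C_0|/s\le Kh$. By Markov's inequality, the following hold together with probability at least $1-\alpha/4$:

- $X\le Kh$, $\ |A|\le KhL$ and $Y\le K\rho/L$;
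- at most $Kh$ representatives lie in $C_0$;
- the conclusions of Proposition 3(4).

Fix such an outcome. Let $\theta_P$ be the mean of $Z_P$ under the signal $a\mathbf 1_C$. The true means are at least as large. If some family of order $q$ satisfies the hypothesis of Lemma 11 with $w=L^{10q}$, then (3) holds with probability at least $1-5/L$, and the theorem follows.

Suppose, for a contradiction, that no family does. Rank the members of each family by decreasing $\theta_P$. For a shape $P$, let $k_P$ be its rank, $n_P$ the size of its family and $q_P$ its order. Then every shape satisfies
$$\theta_P\le\sigma(\log n_P,\log k_P)+K\sqrt{q_P\log L},\qquad\text{and in particular}\quad\theta_P^2\le KL.\tag{7}$$

*Step 3: segments.* The set $C\setminus C_0$ is a union of at most $X$ intervals of the ordering. Call a cell *inner* if it is contained in one of them. Inner cells belong to $A$, and they cover all but $2(s-1)X$ vertices of $C\setminus C_0$. Since $a^2(s-1)\le1$,
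$$a^2s|A|\ge\mu_0^2-Kh.\tag{8}$$
Any other cell of $A$ has its representative in $C_0$ or straddles an end of one of the intervals. There are at most $Kh$ such cells.

Make each non-inner cell of $A$ a segment by itself. Divide the inner cells of each interval into segments of length $L$ and at most one shorter segment. This partitions $A$ into at most $Kh+X+|A|/L\le Kh$ segments.

If a shape $P$ is made of these segments and has $|P|$ cells, then
$$a^2s|P|\le\theta_P^2+2q_P.\tag{9}$$
For $s=1$ this holds because all its cells lie in $C$. For $s>1$ we have $a^2s\le1$, and at most $q_P$ cells are not inner, so $\theta_P^2\ge a^2s(|P|-q_P)^2/|P|$.

*Step 4: components.* Group the segments of $A$ into connected components under adjacency. A component with at most $Q$ segments is a shape. Let $\mathcal P$ be the set of these components.

No edge of $F$ joins two different components. By Proposition 3,
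$$\sum_{P\in\mathcal P}\lambda_P\le\sum_{P\in\mathcal P}\mathrm{out}'(P)\le\mathrm{out}'(A)+2Y\le(1+K/L)\rho.\tag{10}$$

A component with $q>Q$ segments is traversed by a walk with fewer than $2q$ entries. Cutting the walk into stretches of at most $Q$ entries covers the component by at most $3q/Q$ shapes, of total order at most $2q$. Over all large components this gives at most $Kh/Q$ shapes. By (7), their squared means sum to at most $Kh\log L$.

Summing (9) over these shapes and over $\mathcal P$, and using (8), we obtain
$$\mu_0^2\le\sum_{P\in\mathcal P}\theta_P^2+Kh\log L.\tag{11}$$

*Step 5: charging energy to the cut.* By (10), at most $Kh/L$ members of $\mathcal P$ have price $\Lambda$. By Proposition 4, the number of shapes with $k_P\le hL^{-20q_P}$ is at most $\sum_qL^{17q}hL^{-20q}\le h/L$. By (7), these two kinds contribute at most $Kh$ to (11).

Every remaining $P\in\mathcal P$ has $n_P\le2L^4N(\lambda_P)$ and $k_P>hL^{-20q_P}$. By (7), the monotonicity of $\sigma$, (5) and Lemma 12,
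$$\theta_P\le\sigma(\log N(\lambda_P),\log h)+K\sqrt{q_P\log L}\le\sqrt{\bar\Gamma\lambda_P/\rho}+K\sqrt{q_P\log L}.$$
Apply Minkowski's inequality to these shapes, using (10) and $\sum q_P\le Kh$:
$$\Big(\sum\theta_P^2\Big)^{1/2}\le\sqrt{(1+K/L)\bar\Gamma}+K\sqrt{h\log L}.$$
By (1), $\bar\Gamma/L\le2h$. So (11) gives $\mu_0\le\sqrt{\bar\Gamma}+K\sqrt{h\log L}$. This is a contradiction when $K_\alpha>K$. ∎

### 8.4 Proof of Proposition 7

(1) We may assume that $k=h-1\ge1$. There are more than $k^2$ disjoint sets of cut size at most $\rho/k$. Let $C\in\mathcal C$ be the union of $k$ of them, chosen uniformly.

In any spanning tree, each of the sets has a tree edge leaving it. Given that the set is chosen, the far end of this edge lies in $C$ with probability at most $1/k$. So $C$ cuts at least $k-1$ tree edges on average. The weighted uniform spanning tree contains $e$ with probability $W_er_e$, and hence $r_{\mathcal C}\ge k-1$. The second statement follows from (1) and Theorem 5.

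(2) Here $N(\rho)=p$ and $N(\rho/2)=1$, so $h=2$ and $\Gamma=2\log p$. Every pair of vertices lies in $\mathcal C$. The mixture in the proof of Theorem 1 can therefore be formed from the singletons with $k=2$, which gives the lower bound $(4-o(1))\log p$. Theorem 5 matches it.

(3) Let $\rho=k\to\infty$ and $p=(2k)^{k+4}$, so that $\log\log p\sim\log k$. Form $k^3$ outer blocks and one central block. Each block is a clique with edge weights above $\rho$, and each outer block is joined to the center by one unit edge.

In the first graph the outer blocks are single vertices. In the second there are $k^2$ outer blocks of each size $(2k)^j$, for $1\le j\le k$. The center holds the remaining vertices, at least $p/2$ of them. In both graphs $N(\lambda)=1$ for $\lambda<1$ and $N(\lambda)=k^3$ for $1\le\lambda\le\rho$, so $h=k+1$.

In the first graph, activate one vertex from each of $k$ groups of $k^2$ outer vertices. The likelihood ratio has second moment at most $(1+e^{\mu^2/k}/k^2)^k$. This tends to one if $\mu^2\le\frac12k\log k$, so the minimal risk tends to one.

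In the second graph, a cluster either contains the center or consists of at most $k$ outer blocks. At least half of its vertices then lie in the center, or in outer blocks of a single size. So the signal has squared projection at least $\mu^2/2$ on one of $k+1$ fixed subspaces of dimension at most $k^2$. Chi-square tests at level $k^{-2}$ on these subspaces have vanishing risk once $\mu^2\ge Kk\sqrt{\log k}$, for an absolute constant $K$. ∎

### 8.5 Proofs for Section 6

**Proof of Corollary 8.** The edge connectivity of $G$ equals $d$ [19, 20]. The graph is regular or bipartite biregular, so at least half of its vertices have degree $d$. Thus $N(\lambda)=1$ for $\lambda<d$, and $p/2\le N(\lambda)\le p$ otherwise. In particular $h\le k+1$.

By (5) and the inequality $j\log(k/j)\le k$ for $j\le k$, we get $\sqrt\Gamma=\sqrt k\,\sigma(\log p,\log k)+O(\sqrt k)$. Since $\tau(\ell,\kappa)\ge\ell-2\kappa$, the hypotheses imply (4). ∎

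**Proof of Proposition 9.** Both statistics are maxima of $u^\top y/\sqrt t$ over pairs $(t,u)$ that are feasible for LESS. They are 1-Lipschitz in $y$, because $\|u\|^2\le t$. Every set of $k$ vertices lies in $\mathcal C$, so taking the $k$ largest coordinates gives
$$\mathbb E_0\hat T\ge(1-o(1))\sqrt{2(1-\gamma)k\log p}.$$

Consider the alternative $C=V$. It adds at most $\mu\sqrt{t/p}$ to the objective. For $t\le\rho L^2$ this is $o(1)$, since $\gamma<1/2$. These pairs therefore have value at most $\hat T(\xi)+o(1)$.

For larger $t$ we use the electrical bound of [21]. Let $\nabla$ be the incidence matrix and $\Delta=\nabla^\top\nabla$. Then
$$u^\top\xi=(\nabla u)^\top\nabla\Delta^\dagger\xi+(\mathbf 1^\top u)(\mathbf 1^\top\xi)/p .$$
By edge transitivity, each coordinate of $\nabla\Delta^\dagger\xi$ has variance $\operatorname{tr}\Delta^\dagger/|E|$. This is $O(L)$ by the explicit spectrum of the torus. So $\|\nabla\Delta^\dagger\xi\|_\infty=O(L)$ with probability tending to one.

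All pairs with $t>\rho L^2$ then have value at most $\mu+O(\sqrt\rho)+|\mathbf 1^\top\xi|/\sqrt p$, which is below $\mathbb E_0\hat T$ with probability tending to one. By Gaussian concentration of $\hat T(\xi)$, the power tends to zero. ∎

**Proof of Corollary 10.** For the nearest neighbor graph, define $\epsilon$ so that an $\epsilon$-ball has volume $d/p$. All point counts below have polynomially large means, and they concentrate simultaneously by Chernoff bounds.

The distance from a point to its $d$th neighbor lies between $(1-o(1))\epsilon$ and $(2+o(1))\epsilon$. It is $(1+o(1))\epsilon$ for points at distance at least $2\epsilon$ from the boundary. In particular, in both graphs any two points within distance $\epsilon/2$ are adjacent.

Tile the domain by congruent cubes of diameter $(1+o(1))\epsilon/5$. Each tile has at least $c_0d$ points for a constant $c_0>0$, and two neighboring tiles form a clique. Suppose that $\mathrm{out}(S)\le2d$, and label each tile by the side of the cut that holds the majority of its points.

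Neighboring tiles have the same label, since otherwise the cut would be at least $(c_0d/2)^2$. Each minority point contributes at least $c_0d/2$ to the cut. Hence $S$ or its complement has at most $J=4/c_0$ points. A disjoint family has at most one set of the second kind, so for $\lambda\le2d$,
$$\#\{v:\deg v\le\lambda\}\le N(\lambda)\le1+\#\{v:\deg v\le\lambda+J\}.$$

In the nearest neighbor graph all degrees are at least $d$. They are $(1+o(1))d$ for points at distance at least $5\epsilon$ from the boundary. For fixed $u$, therefore, $N(ud)=1$ if $u<1$, and $\log N(ud)\sim\log p$ if $u>1$.

In the $\epsilon$-graph, a point within $\epsilon$ of at most $j$ facets has degree at least $(2^{-j}-o(1))d$. Only $O(p\epsilon^j)$ points are within $\epsilon$ of $j$ or more facets. For fixed small $\delta$, there are $\Theta(p\epsilon^j)$ points within $\delta\epsilon$ of $j$ facets, and their degrees are at most $(2^{-j}+O(\delta))d$. So $N(ud)=1$ for fixed $u<2^{-D}$, and
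$$\log N(ud)\sim(1-j\eta)\log p\qquad\text{for fixed }u\in(2^{-j},2^{1-j}),\quad 0\le j\le D.$$

In both models, the monotonicity of $N$ and the continuity and homogeneity of $\tau$ give the stated asymptotics of $\Gamma$. Moreover $h=O(\rho/d)$, while $\Gamma$ has order $(\rho/d)\log p$. Thus (4) holds and Corollary 6 applies. ∎
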